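# Sketching Is Optimal for Low-Rank Tensor Regression Until the Rank Doubles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the regression problem

$$\inf_{\vartheta\in\mathcal S_R}\|A\vartheta-b\|_2^2,$$

where $\mathcal S_R$ is the set of $D$-way $p\times\cdots\times p$ tensors of CP rank at most $R$. An oblivious sketch solves it to within a factor $1+\varepsilon$ from about $RDp/\varepsilon^2$ matrix-vector products. In ordinary least squares the factor $\varepsilon^{-2}$ is avoidable, because a coarse sketch can serve as a preconditioner. We ask whether it is avoidable for low-rank tensors, and show that the answer changes at exactly twice the rank.

Fix $D\ge2$ and let $p$ be at least a constant multiple of $R$. If the output must have rank at most $R'<2R$, then every adaptive randomized algorithm needs $\Omega(\min\{p^D,(2R-R')p/\varepsilon^2\})$ products with $A$ and $A^\top$. In particular, at rank $R$ a single Gaussian sketch is optimal up to a constant factor. If the output may have rank $2R$, then $\mathcal O(Rp+\log(1/\varepsilon))$ products suffice for every design. The same threshold holds for the Tucker decomposition.

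## 1 Introduction

In tensor regression, each response $b_i$ is a noisy inner product between a known design tensor and an unknown tensor in $\mathbb R^{p_1\times\cdots\times p_D}$, where $D\ge 2$ (Zhou et al., 2013). We identify tensors with their vectorizations and collect the designs as the rows of $A\in\mathbb R^{n\times\prod p_d}$. Under the CP model, the estimate is sought in

$$\mathcal S_R=\Big\{\sum_{r=1}^R\theta_1^{(r)}\circ\cdots\circ\theta_D^{(r)}\ \Big|\ \theta_d^{(r)}\in\mathbb R^{p_d}\Big\},$$

and the goal is to find $\widehat\vartheta$ with

$$f(\widehat\vartheta)\le(1+\varepsilon)\,\mathrm{OPT},\qquad\text{where } f(\vartheta)=\|A\vartheta-b\|_2^2\ \text{ and }\ \mathrm{OPT}=\inf_{\vartheta\in\mathcal S_R}f(\vartheta).\tag{1}$$

Haupt et al. (2017) proposed to minimize $\|\Phi A\vartheta-\Phi b\|_2^2$ instead, for a sparse random matrix $\Phi$. Under a leverage score assumption, their sketch has $\varepsilon^{-2}R\sum p_d$ rows up to logarithmic factors. They call this near optimal because $R\sum p_d$ is the number of parameters. For dense sketches and arbitrary designs, the results of Zhang and Kileel (2025) give $\mathcal O(\varepsilon^{-2}R\sum p_d\log(DR\sum p_d))$ rows.

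Counting parameters does not explain the factor $\varepsilon^{-2}$. This factor is necessary for oblivious subspace embeddings (Nelson and Nguyen, 2014) and for oblivious sketches of sparse regression (Mai et al., 2023). However, it often disappears once an algorithm may return to the data. For least squares over a subspace or a convex set, sketches of constant accuracy and $\mathcal O(\log(1/\varepsilon))$ gradients are enough (Rokhlin and Tygert, 2008; Pilanci and Wainwright, 2016). This suggests the following question.

*Can a coarse sketch of a low-rank tensor regression problem be refined to high accuracy, or must every algorithm pay the $\varepsilon^{-2}$ that the sketch pays?*

We measure cost by the number of products with $A$ and $A^\top$. A row of a sketch costs one product, a gradient costs two, and a sweep of alternating least squares costs $R\sum p_d$. Let $Q(R,R',\varepsilon)$ be the number of products needed to achieve (1) with an output of rank at most $R'$. For fixed $D$, fixed $\gamma\in(0,1]$, and side lengths $p_d=p\ge C_DR$, we prove

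$$Q(R,R',\varepsilon)=\begin{cases}\Theta\big(\min\{p^D,\ Rp/\varepsilon^2\}\big)&\text{if }R\le R'\le(2-\gamma)R,\\[2pt] \Theta(Rp)&\text{if }R'\ge2R\text{ and }\varepsilon\ge e^{-Rp}.\end{cases}\tag{2}$$

Even at $R'=2R-1$, we show that $\Omega(\min\{p^D,p/\varepsilon^2\})$ products are needed. One more rank-one term therefore changes the dependence on $1/\varepsilon$ from quadratic to at most logarithmic.

To our knowledge, the only earlier lower bound for adaptive algorithms for (1) is the one inherited from linear regression (Braverman et al., 2020), which cannot exceed the number of parameters. Related query problems, such as learning a structured approximation of $A$ itself (Amsel et al., 2025) or recovering a matrix from adaptive noisy measurements (Kacham and Woodruff, 2023), have different oracles or objectives. On the algorithmic side, hard thresholding converges linearly for matrices when the rank is inflated by a factor that depends on a restricted condition number (Jain et al., 2014). Our factor is two for every design and every order.

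The upper bound combines iterative sketching with an idea from statistical aggregation: a nonconvex class can force slow rates (Lee et al., 1998), and mixing two of its elements restores fast ones (Audibert, 2007; Kanade et al., 2024). The lower bound plants a spike in a Gaussian matrix, as in Simchowitz et al. (2018), and adds two ingredients. The first is a small pseudorandom set of spikes that stays away from every subspace of small proportional dimension. The second is an encoding of this set by rank-$R$ tensors that no tensor of rank at most $R'$ can exploit. It is built from the rank-metric codes of Roth (1991).

**Notation.** We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\lesssim_Dy$ if $C$ may depend on $D$. Throughout, $\varepsilon\in(0,1]$ and $[n]=\{1,\dots,n\}$. The symbol $\circ$ is the outer product, and $\oplus$ concatenates vectors. The mode-$d$ *unfolding* of a tensor is the matrix whose rows are indexed by mode $d$ and whose columns are indexed by all other modes. Every unfolding of a tensor in $\mathcal S_R$ has rank at most $R$. All projections are orthogonal.

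## 2 Background

We first fix the model and recall the tools that the proofs use.

**Definition 1** (Query Complexity)**.** An algorithm knows $b$ and the dimensions. In each query it chooses a vector $v$ and receives $Av$ or $A^\top v$. It may be randomized and adaptive, and its other computation is free. $Q(R,R',\varepsilon)$ is the least number of queries with which some algorithm, on every instance, returns $\widehat\vartheta\in\mathcal S_{R'}$ satisfying (1) with probability at least $2/3$.

We exclude instances where $\mathrm{OPT}=0$ is not attained, since they have no valid output of rank $R$.

In our lower bounds, the unknown part of $A$ is a square matrix. We let each query reveal both its left and its right product, and may then assume that the queries $v_1,v_2,\dots$ are orthonormal. We write $P_t$ for the projection onto $\mathrm{span}\{v_1,\dots,v_t\}$. Rotation invariance and induction give the following standard fact.

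(F1) Let $G$ have i.i.d. centered Gaussian entries. Conditionally on the first $t$ answers, the compression of $G$ to the range of $P_t^\perp$ has i.i.d. entries with the same distribution.

**Definition 2** (Span Embedding)**.** Let $\mathcal S$ be closed under scalar multiplication. A matrix $\Phi$ is a *$\delta$-span embedding* for $(A,b,\mathcal S)$ if

$$(1-\delta)\|y\|_2^2\le\|\Phi y\|_2^2\le\|y\|_2^2\quad\text{for all }\vartheta,\varphi\in\mathcal S\text{ and }y\in\mathrm{span}\{A\vartheta,A\varphi,b\}.$$

For $\mathcal S=\mathcal S_R$, this is the usual sketching guarantee at rank $2R$, rescaled so that norms are never overestimated.

**Definition 3** (Gaussian Mean Width)**.** For a subset $\mathcal T$ of the unit sphere, $\mathcal G(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$, where $g$ is a standard Gaussian vector.

(F2) (Gordon, 1988.) If $G$ is a standard Gaussian matrix with $m$ rows, then with probability at least $0.9$, $\big|\|Gx\|_2-\sqrt m\big|\le\mathcal G(\mathcal T)+4$ for all $x\in\mathcal T$.

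**Definition 4** (Evasive Vector)**.** A random unit vector $x$ is *$(q,\rho,\ell)$-evasive* if $\mathbb P(\|Px\|_2^2>\rho)\le e^{-\ell}$ for every fixed projection $P$ of rank at most $q$.

We verify evasiveness with the moment form of Talagrand's inequality (Ledoux and Talagrand, 1991, Chapter 4).

(F3) Let $F$ be a seminorm with $F(u)\le\kappa\|u\|_2$, and let $u$ be a uniform sign vector. Then $(\mathbb EF^t)^{1/t}\le(\mathbb EF^2)^{1/2}+C\kappa\sqrt t$ for all $t\ge2$.

## 3 Query Complexity for CP Decomposition

We begin with a refinement procedure that applies to any set $\mathcal S$ closed under scalar multiplication. Set $\Phi_0=\Phi\in\mathbb R^{m\times n}$. For $t=0,\dots,T$, let $\vartheta_t$ minimize $\|\Phi_tA\vartheta-\Phi_tb\|_2^2$ over $\mathcal S$ to within a factor $1+\varepsilon/2$, and put

$$r_t=\frac{A\vartheta_t-b}{\|A\vartheta_t-b\|_2},\qquad\Phi_{t+1}=\begin{bmatrix}r_t^\top\\ \Phi(I-r_tr_t^\top)\end{bmatrix}.\tag{3}$$

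If a residual vanishes, return that iterate. Otherwise, return the best point $\widehat\vartheta$ among $\vartheta_T$ and the midpoints $(\vartheta_t+\vartheta_{t+1})/2$ for $t<T$.

Each step is a sketched regression problem of the original form with one extra row. The matrix $\Phi_{t+1}A$ is computed from $\Phi A$ and $A^\top r_t$, so the whole procedure uses $m+2T+1$ products. Proofs are deferred to the appendices.

**Theorem 1.** Suppose $\Phi$ is a $\delta$-span embedding for $(A,b,\mathcal S)$ with $\delta\le1/6$. Then $\widehat\vartheta\in\mathcal S+\mathcal S$ and

$$f(\widehat\vartheta)\le(1+\varepsilon/2)\big(1+(3\delta)^{T+1}\big)\inf_{\vartheta\in\mathcal S}f(\vartheta).$$

The iterates themselves need not converge. However, a step that makes little progress must be long, and then its midpoint is already good enough. Theorem 1 is deterministic, so it applies to any sketch satisfying Definition 2, whether sparse or dense.

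### 3.1 Upper Bounds at Rank $R$ and Rank $2R$

Taking $\Phi$ to be Gaussian gives bounds that need no assumption on $A$.

**Theorem 2.** For all $D\ge2$ and all side lengths,

$$\begin{aligned}Q(R,R,\varepsilon)&\lesssim\min\Big\{\prod p_d,\ \varepsilon^{-2}R\sum p_d\log D\Big\},\\ Q(R,2R,\varepsilon)&\lesssim R\sum p_d\log D+\log(1/\varepsilon).\end{aligned}$$

The first bound is attained without adaptivity. It slightly sharpens the logarithm of Zhang and Kileel (2025), which we need in order to match the lower bound up to a constant. The second bound reuses one sketch of constant accuracy.

### 3.2 Lower Bound for General Output Ranks

In the lower bounds we take $p_1=\dots=p_D=p$. The first one records that the number of parameters is always a barrier.

**Theorem 3.** Suppose $p\ge2R$. Then $Q(R,R',\varepsilon)\ge RDp/6$ for every $R'\ge R$ and every $\varepsilon$.

This is the familiar hardness of solving a linear system. With Theorem 2, it gives the second line of (2).

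### 3.3 Lower Bound below Twice the Rank

Our main result shows that the rank in Theorem 1 cannot be lowered by any algorithm.

**Theorem 4.** Suppose $R\le R'<2R$. There are constants $C_D$ and $C$, the latter absolute, such that

$$Q(R,R',\varepsilon)\gtrsim_D\min\Big\{p^D,\ \frac{(2R-R')\,p}{\varepsilon^2}\Big\}\qquad\text{if }p\ge C_DR,\tag{4}$$

$$Q(R,R',\varepsilon)\gtrsim D\min\Big\{p^2,\ \frac{(2R-R')\,p}{\varepsilon^2}\Big\}\qquad\text{if }p\ge CR.\tag{5}$$

Theorem 2 and (4) give the first line of (2). At rank $R$ and fixed order, the best strategy up to a constant is thus to draw one Gaussian sketch or to read all of $A$, whichever is cheaper. This is already so for rank-one matrices. By (5), the sketch remains optimal up to $\log D$ at growing order when $\varepsilon\ge\sqrt{R/p}$. In that range, gradient methods need $\Omega(RDp/\varepsilon^2)$ steps and alternating least squares needs $\Omega(\varepsilon^{-2})$ sweeps in the worst case, even with restarts.

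These results have three limits. When $2R-R'=o(R)$, the bounds agree in $p$ and $\varepsilon$ but may differ by a factor $R/(2R-R')$. The hard designs are badly conditioned, and we do not determine the complexity for well-conditioned ones. Finally, we count products only. As in Haupt et al. (2017), the sketched problems remain nonconvex, and no running time is claimed for solving them.

## 4 Query Complexity for Tucker Decomposition

A tensor has Tucker rank at most $(R,\dots,R)$ if it can be written as

$$\sum_{r_1,\dots,r_D\in[R]}c(r_1,\dots,r_D)\,\theta_1^{(r_1)}\circ\cdots\circ\theta_D^{(r_D)}.$$

Equivalently, all of its unfoldings have rank at most $R$. Define $Q_{\rm Tuck}(R,R',\varepsilon)$ as in Definition 1, using Tucker ranks for both the benchmark and the output.

**Theorem 5.** Theorem 2 holds for $Q_{\rm Tuck}$ with $R\sum p_d$ replaced by $R^D+R\sum p_d$. Theorems 3 and 4 hold for $Q_{\rm Tuck}$ unchanged.

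The threshold is therefore again at $2R$, and (2) holds for the Tucker model whenever $R^{D-1}\le p$.

## A Proof of Theorem 1

Let $f_t(\vartheta)=\|\Phi_t(A\vartheta-b)\|_2^2$. For $\vartheta\in\mathcal S$, the vector

$$y=(I-r_tr_t^\top)(A\vartheta-b)=(I-r_tr_t^\top)A(\vartheta-\vartheta_t)$$

lies in $\mathrm{span}\{A\vartheta,A\vartheta_t,b\}$. Since $f(\vartheta)-f_{t+1}(\vartheta)=\|y\|_2^2-\|\Phi y\|_2^2$, we obtain

$$f(\vartheta)-\delta\|A(\vartheta-\vartheta_t)\|_2^2\le f_{t+1}(\vartheta)\le f(\vartheta).\tag{6}$$

The same identity gives $(1-\delta)f\le f_t\le f$ on $\mathcal S$, so the approximate minimizers exist.

Put $f^\circ=(1+\varepsilon/2)\inf_{\mathcal S}f$, $e_t=f(\vartheta_t)-f^\circ$, and $\Delta_t=\|A(\vartheta_{t+1}-\vartheta_t)\|_2^2$. Since $f_t\le f$, we have $f_t(\vartheta_t)\le f^\circ$. Hence $e_0\le\frac{\delta}{1-\delta}f^\circ$, and (6) gives $e_{t+1}\le\delta\Delta_t$. The parallelogram law gives

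$$f\Big(\frac{\vartheta_t+\vartheta_{t+1}}2\Big)-f^\circ=\frac{e_t+e_{t+1}}2-\frac{\Delta_t}4.$$

If this is nonpositive for some $t<T$, we are done. Otherwise $e_{t+1}\le2\delta(e_t+e_{t+1})$ for every $t<T$. Therefore

$$e_T\le\Big(\frac{2\delta}{1-2\delta}\Big)^Te_0\le(3\delta)^{T+1}f^\circ.\qquad\square$$

## B Proof of Theorem 2

The vectors in Definition 2 form the image of $(\vartheta,\varphi,\beta)\mapsto A\vartheta+A\varphi+\beta b$. In terms of the factors, this is a polynomial map of degree at most $D$ in $2R\sum p_d+1$ variables. By Lemma 1 and (F2), a rescaled Gaussian matrix with $\mathcal O(\delta^{-2}R\sum p_d\log D)$ rows is a $\delta$-span embedding with probability at least $0.9$.

For the first bound, apply Theorem 1 with $T=0$ and $\delta=\varepsilon/9$, so that the output is $\vartheta_0\in\mathcal S_R$. Alternatively, read all $\prod p_d$ columns of $A$. For the second bound, take $\delta=1/6$ and $T=\lceil\log_2(3/\varepsilon)\rceil$. In both cases the approximation factor is at most $(1+\varepsilon/2)(1+\varepsilon/3)\le1+\varepsilon$. $\square$

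## C Proof of Theorem 3

Consider the tensors $\sum_{r=1}^R(e_r\oplus a_{1,r})\circ\cdots\circ(e_r\oplus a_{D,r})$, where the $e_r$ are the standard basis of $\mathbb R^R$ and $a_{d,r}\in\mathbb R^{p-R}$. Setting all indices except the $d$-th equal to $r$ reads off $a_{d,r}$. Thus a linear map $\Lambda$ sends $\mathcal S_R$ onto $\mathbb R^k$, where $k=RD(p-R)$.

Let $A=G\Lambda$ with $G$ a $k\times k$ Gaussian matrix, and fix $b\ne0$. Almost surely $\mathrm{OPT}=0$ is attained, so a valid output satisfies $G\Lambda\widehat\vartheta=b$. Given an algorithm with $q$ queries, append $\Lambda\widehat\vartheta$ as a final query to $G$. Success then implies $b\in\mathrm{span}\{Gv_1,\dots,Gv_{q+1}\}$.

By (F1), conditionally on the past, $Gv_t$ has a density on an affine space of dimension $k-t+1$. If $2t\le k$, it almost surely avoids $\mathrm{span}\{b,Gv_1,\dots,Gv_{t-1}\}$. So if $2(q+1)\le k$, the vectors $b,Gv_1,\dots,Gv_{q+1}$ are almost surely independent, and the algorithm fails. Hence $q\ge\lfloor k/2\rfloor\ge RDp/6$. $\square$

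## D Proof of Theorem 4

We first describe the set in which the spike is hidden. Let $\mathcal V$ be an abelian group of order $K$. Let $\Sigma$ be a set of $L$ tuples $\sigma\in\mathcal V^D$ with $\sigma_1=0$, and put $N=KL$. For $u\in\mathbb R^{[D]\times\mathcal V}$, define $x(u)\in\mathbb R^N$ by

$$x(u)_{v,\sigma}=\frac1{\sqrt N}\prod_{d=1}^Du_{d,\,v+\sigma_d},\qquad v\in\mathcal V,\ \sigma\in\Sigma.\tag{7}$$

The $N$ monomials are distinct, and each variable occurs in exactly $L$ of them. We generate $u$ from a seed $z\in\{\pm1\}^k$ by

$$u_{d,v}(z)=z_{j_1}z_{j_2}z_{j_3},\tag{8}$$

where the triple $(j_1,j_2,j_3)$ depends on $(d,v)$ and is supplied by Lemma 2. Let $\mathcal X$ be the resulting set of at most $2^k$ unit vectors $x(u(z))$.

We also need a standard estimate. Let $G\in\mathbb R^{N\times N}$ have i.i.d. $\mathcal N(0,1/N)$ entries, with $N\ge\max\{k,6\}$. Fix at most $2^k$ pairs $(x,y)$ with $\|x\|_2=1$ and $\|y\|_2\le1$. Gaussian tail bounds and a union bound give an absolute constant $C_1\ge1$ such that, with probability at least $0.9$,

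$$\|G\|_2\le3\quad\text{and}\quad\big|2\langle y,Gx\rangle+\|Gx\|_2^2-1\big|\le C_1\sqrt{k/N}\ \text{ for all the pairs}.\tag{9}$$

**Part 1: Choose the parameters.** Set

$$s=\Big\lceil\frac{2R-R'}D\Big\rceil,\qquad B=\Big\lfloor\frac p{8(D+1)s}\Big\rfloor,\qquad\mathcal V=\mathbb Z_s\times\mathbb Z_s\times\mathbb Z_B.$$

For large $C_D$, we have $sB\gtrsim_Dp$ and $K=s^2B\gtrsim_D(2R-R')p$, and $K$ is large enough for Lemma 2.

Call $\sigma$ *admissible* if $\sigma_1=0$, $\sigma_2\in0\times0\times\mathbb Z_B$, and $\sigma_d\in0\times\mathbb Z_s\times\mathbb Z_B$ for $d\ge3$. There are $L_{\max}=B(sB)^{D-2}$ admissible tuples, so $KL_{\max}=(sB)^D\gtrsim_Dp^D$.

Let $C_2$ be the absolute constant of Lemma 2, and put $c_0=1/(1600C_2D^2)$. If $\varepsilon^2>c_0$, the claim follows from Theorem 3. Otherwise, let $\Sigma$ consist of

$$L=\min\{L_{\max},\lfloor c_0/\varepsilon^2\rfloor\}$$

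admissible tuples. To prove (4), it suffices to show $Q\gtrsim_DKL$. Increasing $\varepsilon$ only makes the task easier, so we now assume $\varepsilon^2=c_0/L$.

Apply Lemma 2 with $c_1=c_0/C_1^2$. It gives $k\le c_1K$ and an integer $\ell\ge3$ with $\ell\gtrsim_DK$. For uniform $z$, the vector $x_*=x(u(z))$ is $(L\ell,\rho,\ell)$-evasive, where $\rho=C_2D^2\ell/K\le1/2$. The error in (9) is at most $C_1\sqrt{c_1/L}=\varepsilon$.

**Part 2: Show that a solution reveals the spike.** Let $\mu=20\varepsilon$, which is at most $1$, and define

$$H=I+G-\mu\,x_*x_*^\top,$$

with $G$ independent of $x_*$. Put $\mu'=2\mu-\mu^2\ge20\varepsilon$. Apply (9) to the pairs with $x\in\mathcal X$ and $y=x-\mu\langle x,x_*\rangle x_*$. With probability at least $0.9$, we get $\|H\|_2\le4$ and

$$\big|\,\|Hx\|_2^2-2+\mu'\langle x,x_*\rangle^2\big|\le\varepsilon\quad\text{for all }x\in\mathcal X.\tag{10}$$

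Take $\Lambda$ and $g(\vartheta)=\|A_1\vartheta-b_1\|_2^2$ from Lemma 6 with $\delta=\varepsilon/50$. They do not depend on $G$ or $x_*$. The instance is

$$A=\begin{bmatrix}H\Lambda\\A_1\end{bmatrix},\qquad b=\begin{bmatrix}0\\b_1\end{bmatrix},\qquad f(\vartheta)=\|H\Lambda\vartheta\|_2^2+g(\vartheta).$$

Each query to $A$ can be simulated by one query to $H$.

Work on the event (10). Moving a unit vector $x$ by at most $\delta$ changes $\|Hx\|_2^2$ by at most $48\delta$. Lemma 6(a), applied to $x_*$, therefore gives $\mathrm{OPT}\le3-\mu'+2\varepsilon\le3$. A valid output satisfies

$$f(\widehat\vartheta)\le3-\mu'+5\varepsilon\le3.$$

Let $\widehat x$ be the point of $\mathcal X$ nearest to $\Lambda\widehat\vartheta$. Lemma 6(b) and (10) give

$$f(\widehat\vartheta)\ge3-\mu'\langle\widehat x,x_*\rangle^2-2\varepsilon.$$

Hence $\langle\widehat x,x_*\rangle^2\ge1-7\varepsilon/\mu'>1/2$.

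**Part 3: Bound the number of queries.** Suppose a successful algorithm makes $q<L\ell$ queries, and append $\widehat x$ as a final query. By Part 2, $\|P_{q+1}x_*\|_2^2>1/2\ge\rho$ with probability at least $2/3-1/10>1/2$. By Lemma 3, the same probability is at most

$$\frac{N\mu^2\rho+\log2}\ell=C_2D^2L\mu^2+\frac{\log2}\ell\le\frac14+\frac{\log2}3<\frac12.$$

This contradiction shows $Q\ge L\ell\gtrsim_DKL$, which proves (4).

**Part 4: Let the order grow.** Put $D'=\lfloor D/2\rfloor$. Run Parts 1–3 with order two, replacing $\mathcal V$ by $\mathbb Z_{D'}\times\mathcal V$ and taking all shifts to be zero in the new coordinate. Then $K=D's^2B$, $L_{\max}=B$, and all constants are absolute.

The proofs of Lemmas 5 and 6 apply to $D'$-tuples of $p\times p$ matrices. Each matrix has its own slots, and $\mathcal L$ imposes its conditions on every matrix with a common $\xi$. By (11) below, the intended $j$-th matrix has the form $\sum_r\lambda_r\theta_{2j-1}^{(r)}\circ\theta_{2j}^{(r)}$, with $\theta_d^{(r)}=\tau^re_r\oplus U_{d,r}$.

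It remains to obtain the tuple linearly from one tensor. Define the $j$-th matrix by contracting all modes other than $2j-1$ and $2j$ with $\big(\sum_r\tau^{-r}e_r\big)\oplus0$. This vector has inner product $1$ with every $\theta_d^{(r)}$. So the intended tuple is the image of $\sum_r\lambda_r\theta_1^{(r)}\circ\cdots\circ\theta_D^{(r)}\in\mathcal S_R$, where we take $U_{D,r}=0$ if $D$ is odd. A tensor with unfolding ranks at most $R'$ is sent to matrices of rank at most $R'$.

Both conclusions of Lemma 6 thus survive composition with this map. We obtain $Q\gtrsim KL$, which is (5). $\square$

## E Proof of Theorem 5

The Tucker model is the image of a polynomial map of degree $D+1$ in $R^D+R\sum p_d$ variables, and unfolding ranks are subadditive. So the proof of Theorem 2 applies.

The Tucker optimum is at most the CP optimum. The proof of Theorem 3 places no restriction on the output, and the proof of Theorem 4 uses only its unfolding ranks. Both lower bounds follow. $\square$

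## F Intermediate Results

The first lemma uses a norming set, in the spirit of Zhang and Kileel (2025).

**Lemma 1.** Let $\Psi:\mathbb R^k\to\mathbb R^n$ be a polynomial map of degree at most $D$, where $D\ge2$. Let $\mathcal T$ be the set of its nonzero values, normalized to unit length. Then $\mathcal G(\mathcal T)^2\lesssim k\log D$.

*Proof.* Let $\ell=\lceil k\log(2D)\rceil$. The coordinates of $\Psi^{\otimes\ell}$ have degree at most $D\ell$. So the span of $\{x^{\otimes\ell}:x\in\mathcal T\}$ has dimension

$$M\le\binom{k+D\ell}k\le\big(e(1+D\ell/k)\big)^k\le e^{C\ell}.$$

Choose a basis $x_1^{\otimes\ell},\dots,x_M^{\otimes\ell}$ of this span, with $x_i\in\mathcal T$, whose volume is at least half the supremum over such bases. By Cramer's rule, every $x^{\otimes\ell}$ with $x\in\mathcal T$ has coefficients of magnitude at most $2$ in this basis. Thus $|\langle g,x\rangle|^\ell\le2M\max_i|\langle g,x_i\rangle|^\ell$, and

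$$\mathcal G(\mathcal T)\le(2M)^{1/\ell}\sqrt{2\log(2M)}\lesssim\sqrt\ell.\qquad\square$$

The next lemma uses the classical construction of limited independence from sparse parities; see Mossel et al. (2006). It is essential that $C_2$ does not depend on $c_1$. This lets us shrink $\mathcal X$, and with it the error in (9), without worsening the ratio $\rho/\ell$.

**Lemma 2.** There is an absolute constant $C_2\ge1$ with the following property. For every $D$ and $c_1\in(0,1]$, there are $\alpha>0$ and $K_0$ such that, if $K\ge K_0$, $k=\lfloor c_1K\rfloor$ and $\ell=\lfloor\alpha K\rfloor$, then $\ell\ge3$ and $\rho:=C_2D^2\ell/K\le1/2$. Moreover, the triples in (8) can be chosen so that $x(u(z))$ is $(L\ell,\rho,\ell)$-evasive.

*Proof.* Choose all indices in (8) independently and uniformly from $[k]$. The product of $t$ given coordinates of $u(z)$ is constant only if their $3t$ indices split into equal pairs. This has probability at most $(3t/k)^{3t/2}$. The probability that it happens for some nonempty set of at most $2D\ell$ coordinates is at most

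$$\sum_{t=1}^{2D\ell}\Big(\frac{eDK}t\Big)^t\Big(\frac{3t}k\Big)^{3t/2}=\sum_{t=1}^{2D\ell}\Big(3^{3/2}eD\,\frac Kk\sqrt{\frac tk}\Big)^t.$$

This is less than $1$ for small $\alpha$. Fix triples for which it never happens. Then $u(z)$ is $2D\ell$-wise independent and unbiased.

Let $P$ have rank at most $L\ell$, and put $F(u)=\|Px(u)\|_2$. Since $F^{2\ell}$ is a polynomial of degree $2D\ell$, we may compute its mean with $u$ uniform. Let $F_d=(\mathbb E_{u_1,\dots,u_d}F^2)^{1/2}$, where $u_d=(u_{d,v})_v$, so that $F_0=F$.

When the later blocks are fixed sign vectors, $F_{d-1}$ is a seminorm in $u_d$. It is at most $\|u_d\|_2/\sqrt K$, because each variable occurs in $L$ monomials. By (F3) and Minkowski's inequality,

$$\|F_{d-1}\|_{L^{2\ell}}\le\|F_d\|_{L^{2\ell}}+C\sqrt{2\ell/K}.$$

Distinct multilinear monomials are orthonormal, so $F_D^2=\mathrm{tr}(P)/N\le\ell/K$. Hence $\|F\|_{L^{2\ell}}^2\le\rho/e$ for a suitable absolute $C_2$. Markov's inequality gives $\mathbb P(F^2>\rho)\le e^{-\ell}$. Finally, $\rho\le1/2$ for small $\alpha$, and $\ell\ge3$ for large $K_0$. $\square$

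**Lemma 3.** Let $x_*\in\mathbb R^N$ be $(q,\rho,\ell)$-evasive, and let $H=I+G-\mu x_*x_*^\top$ be as in Appendix D. For any algorithm making $q$ queries to $H$,

$$\mathbb P\big(\|P_qx_*\|_2^2>\rho\big)\le\frac{N\mu^2\rho+\log2}\ell.$$

*Proof.* Fix the algorithm's coins. We compare with the null experiment, in which $x_*$ is drawn in the same way but $H=I+G$. The new part of the $t$-th answer is $(P_{t-1}^\perp Hv_t,\ P_t^\perp H^\top v_t)$. By (F1), given $x_*$ and the past, it is Gaussian with covariance $I/N$ on its support in both experiments. The two means differ by

$$\mu\langle x_*,v_t\rangle\,(P_{t-1}^\perp x_*,\ P_t^\perp x_*).$$

So this answer contributes at most $N\mu^2\langle x_*,v_t\rangle^2$ to the Kullback–Leibler divergence.

Stop each experiment just before answering the first query for which $\|P_tx_*\|_2^2>\rho$. By the chain rule, the divergence between the two joint laws of $x_*$ and the stopped transcript is at most $N\mu^2\rho$.

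In the null experiment, the projection $P_q$ of the unstopped run is independent of $x_*$. Stopping therefore has probability at most $e^{-\ell}$. If it has probability $\pi$ in the true experiment, data processing gives $\pi\ell-\log2\le N\mu^2\rho$. $\square$

The argument in the next lemma is that of Roth (1991).

**Lemma 4.** Let $c\ne0$, and let $Z(y_1,\dots,y_D)$ be a nonzero polynomial divisible by $(1-cy_1\cdots y_D)^h$. Then every unfolding of its coefficient tensor has rank at least $h+1$.

*Proof.* By symmetry, consider mode 1. Substitute nonzero numbers for $y_3,\dots,y_D$ so that $Z$ remains nonzero. This does not increase the rank, and it leaves a polynomial divisible by $(1-c'y_1y_2)^h$ with $c'\ne0$.

Multiplication by $1-c'y_1y_2$ preserves each diagonal of the coefficient matrix. So the outermost nonzero diagonal lists the coefficients of a univariate polynomial with a nonzero root of multiplicity at least $h$. By the Vandermonde determinant, such a polynomial has at least $h+1$ nonzero terms. The rows and columns through these entries form a nonsingular triangular submatrix. $\square$

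We now complete a tensor of rank $s$ to a codeword by adding $R-s$ arbitrarily small terms. Write $\lambda_r=(-1)^r\binom{R-1}r$ for $0\le r<R$.

**Lemma 5.** Let $J=p-2R\ge1$ and $0\le h\le R-1-D(s-1)$. For $d\in[D]$ and $0\le i<s$, let $a_{d,i}(\xi)\in\mathbb R^J$ be an affine function of $\xi\in\mathbb R^\nu$. For every $\tau>0$, there are an affine space $\mathcal L$ and tensors $\Theta(\xi)\in\mathcal L\cap\mathcal S_R$ such that:

(a) every tensor in $\mathcal L$ whose unfoldings have rank at most $R+h$ equals some $\Theta(\xi)$;

(b) each $a_{d,i}(\xi)$ is a fixed linear function of $\Theta(\xi)$;

(c) as $\tau\to0$, a fixed subtensor of $\Theta(\xi)$ converges, uniformly for bounded $\xi$, to $Y(\xi)=\sum_{i<s}\lambda_i\,a_{1,i}\circ\cdots\circ a_{D,i}$.

*Proof.* Split each mode into $R$ *anchor* coordinates, with basis $e_0,\dots,e_{R-1}$, and $J+R$ *free* coordinates. In each of the two parts, identify a vector with the polynomial in $y_d$ that has those coefficients. Let $\pi_0,\dots,\pi_{s-1}$ be the Lagrange polynomials for the nodes $0,\dots,s-1$. Define

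$$U_{d,r}=\sum_{i<s}\pi_i(r)\,(\tau y_d)^{r-i}a_{d,i}(y_d),\qquad\Theta(\xi)=\sum_{r=0}^{R-1}\lambda_r\,(\tau^re_r\oplus U_{1,r})\circ\cdots\circ(\tau^re_r\oplus U_{D,r}).\tag{11}$$

For $r<s$ we have $U_{d,r}=a_{d,r}$. For $r\ge s$, $U_{d,r}$ is a polynomial of degree less than $J+R$ with coefficients $\mathcal O(\tau)$. This proves (c). Fixing every mode except $d$ at the anchor $i$ gives $\lambda_i\tau^{i(D-1)}a_{d,i}$ in the free coordinates, which proves (b).

For $S\subseteq[D]$, let $\Theta_S$ be the block that is free in the modes of $S$ and anchored in the others. With $\zeta=\tau^Dy_1\cdots y_D$,

$$\Theta(\xi)_S=\sum_{r=0}^{R-1}\lambda_r\zeta^r\prod_{d\in S}\Big(\sum_{i<s}\pi_i(r)(\tau y_d)^{-i}a_{d,i}(y_d)\Big).$$

The product is a polynomial in $r$ of degree at most $D(s-1)\le R-1-h$. Moreover,

$$\sum_r\lambda_r\zeta^rr^j=\Big(\zeta\frac{d}{d\zeta}\Big)^j(1-\zeta)^{R-1}.$$

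Since $1-\zeta$ is coprime to every monomial, each block is divisible by $(1-\zeta)^h$.

Let $\mathcal L$ consist of the tensors $\Theta$ that satisfy two conditions. First, every block is divisible by $(1-\zeta)^h$. Second, for some $\xi$, $\Theta_S=\Theta(\xi)_S$ whenever $|S|\le1$. These last blocks are affine in $\xi$, so $\mathcal L$ is an affine space containing every $\Theta(\xi)$.

To prove (a), take such $\Theta$ and $\xi$, and suppose $Z=\Theta-\Theta(\xi)\ne0$. Choose a minimal $S$ with $Z_S\ne0$. Then $|S|\ge2$. For $d\in S$, the mode-$d$ unfolding of $\Theta$ contains the submatrix

$$\begin{bmatrix}\Theta(\xi)_\emptyset&\Theta(\xi)_{S\setminus\{d\}}\\ \Theta(\xi)_{\{d\}}&\Theta(\xi)_S+Z_S\end{bmatrix}.$$

By (11), the free rows of $\Theta(\xi)$ are obtained from its anchor rows by multiplying with the matrix whose columns are $\tau^{-r}U_{d,r}$. Row reduction therefore turns the lower block row into $[\,0\ \ Z_S\,]$. The block $\Theta(\xi)_\emptyset$ is a diagonal tensor, and its unfolding has rank $R$. By Lemma 4, the submatrix has rank at least $R+h+1$. $\square$

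**Lemma 6.** Let $\mathcal X$ be as in Appendix D, with the parameters of Part 1. For every $\delta\in(0,1)$, there are a linear map $\Lambda$ and a function $g(\vartheta)=\|A_1\vartheta-b_1\|_2^2$ such that:

(a) for every $x\in\mathcal X$, some $\vartheta\in\mathcal S_R$ satisfies $\|\Lambda\vartheta-x\|_2\le\delta$ and $g(\vartheta)\le1+\delta$;

(b) if the unfoldings of $\vartheta$ have rank at most $R'$ and $g(\vartheta)\le3$, then $\mathrm{dist}(\Lambda\vartheta,\mathcal X)\le\delta$ and $g(\vartheta)\ge1-\delta$.

*Proof.* Introduce real variables $\xi=(z,w,u)\in\mathbb R^\nu$, with $\nu=k+2DK$, and the $\nu$ equations

$$z_j\cdot z_j=1,\qquad z_{j_1}\cdot z_{j_2}=w_{d,v},\qquad w_{d,v}\cdot z_{j_3}=u_{d,v}.\tag{12}$$

Let $\Gamma(\xi)$ be their vector of residuals. Their solution set $\Xi$ consists of sign vectors, and $\mathcal X=\{x(u):\xi\in\Xi\}$.

*Reading products from entries.* We arrange the variables so that every product in (7) and (12) is approximately a rescaled entry of $Y(\xi)$. For this we use quadratic weights, as in Strassen (1987).

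Create slots $(i,\beta,\iota)$ with $0\le i,\beta<s$ and $0\le\iota<(2D+2)B$. Each slot holds an ordered pair of numbers. A slot $v$ with $\iota<B$ holds $(u_{1,v},u_{2,v})$. The other $(2D+1)K\ge\nu$ slots hold the operands of the products in (12), one product per slot, and zeros when unused.

Set aside $2s-1$ segments of length $(2D+2)B$ in $\mathbb R^J$, numbered from $0$. They fit, since their total length is at most $p/2\le J$. For a parameter $\omega>0$, define the vectors $a_{d,i}$ as follows, with all unspecified entries zero.

- For each $\beta$, segment $j=i+\beta$ of $a_{1,i}$ lists the first numbers of the slots $(i,\beta,\cdot)$, multiplied by $\omega^{i^2-2ij}$.
- For each $\beta$, segment $\beta$ of $a_{2,i}$ lists the second numbers of those slots, multiplied by $\omega^{2i\beta}$.
- For $d\ge3$, $a_{d,i}$ lists the constant $1$ and the $sB$ variables $u_{d,(i,\cdot,\cdot)}$.

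Consider an entry of $Y(\xi)$ in segment $i+\beta$ of mode 1 and segment $\beta$ of mode 2. Its $i'$-th summand is zero or carries the weight $\omega^{(i'-i)^2-i^2}$. After multiplying by $\omega^{i^2}/\lambda_i$, only the summand $i'=i$ survives as $\omega\to0$.

In this way we obtain the first number of any slot $(i,\beta,\iota)$, times the second number of any slot $(i,\beta,\iota')$, times one arbitrary entry of each $a_{d,i}$ with $d\ge3$. These products include every monomial in (7), because the shifts are admissible. Choosing $\iota=\iota'$ and the constants $1$ gives every product in (12).

Apply Lemma 5 with $h=R'-R$, which is allowed by the choice of $s$. Every variable occurs in some $a_{d,i}$. So Lemma 5(b) gives a linear map $\Lambda_0$ with $\Lambda_0\Theta(\xi)=\xi$. Now take $\omega$ small, and then $\tau$ small. Lemma 5(c) gives a linear map $\Lambda$ and an affine map $\Lambda_1$ such that

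$$\|\Lambda\Theta(\xi)-x(u)\|_2\quad\text{and}\quad\|\Lambda_1\Theta(\xi)-\Gamma(\xi)\|_2\tag{13}$$

are as small as we wish, uniformly on $\mathcal K=\{\xi:\|\xi\|_2^2\le3\nu\}$.

*Choosing the penalties.* By compactness, there is $\delta_1>0$ such that every $\xi\in\mathcal K$ with $\|\Gamma(\xi)\|_2\le\delta_1$ satisfies $\mathrm{dist}(x(u),\mathcal X)\le\delta/3$ and $\|\xi\|_2^2/\nu\ge1-\delta/2$. Put $M_1=12/\delta_1^2$. Make the two errors in (13) at most $\delta/3$ and $\sqrt{\delta/(2M_1)}$, respectively. Choose $\eta>0$ with $\eta\|\Theta(\xi)\|_2^2\le\delta/2$ on $\Xi$. Define

$$g_0(\vartheta)=\frac{\|\Lambda_0\vartheta\|_2^2}\nu+M_1\|\Lambda_1\vartheta\|_2^2+\eta\|\vartheta\|_2^2,\qquad g(\vartheta)=g_0(\vartheta)+M_2\,\mathrm{dist}(\vartheta,\mathcal L)^2.$$

The function $g$ is a sum of squares of affine functions, so it has the required form. For every $M_2$, the tensors $\Theta(\xi)$ with $\xi\in\Xi$ prove (a).

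If $g_0(\Theta(\xi))\le3$, then $\xi\in\mathcal K$ and $\|\Gamma(\xi)\|_2\le\delta_1/2+\delta_1/2$. Therefore

$$\mathrm{dist}(\Lambda\Theta(\xi),\mathcal X)\le2\delta/3\quad\text{and}\quad g_0(\Theta(\xi))\ge1-\delta/2.\tag{14}$$

Suppose (b) fails along a sequence $M_2\to\infty$. The counterexamples are bounded because $\eta>0$, so they have a limit point. This point lies in $\mathcal L$, has unfolding ranks at most $R'$, and satisfies $g_0\le3$. By Lemma 5(a), it equals some $\Theta(\xi)$, so it satisfies (14). By continuity and $g\ge g_0$, all nearby tensors satisfy the conclusion of (b), a contradiction. Thus (b) holds for large $M_2$. $\square$
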